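# Sharp upper bounds for the dissolution point of scale-free cluster analysis methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hennig's dissolution point measures how many points must be added to a data set in $\mathbb R^p$ to destroy a given cluster. This paper determines how large it can be if no unit of length is available. The main results are:

- For every measurable, location and scale equivariant method with disjoint clusters, and almost every data set of size $n$, each cluster of size $2\le m\le n/2$ has dissolution point at most $1-1/(2n)$, however well it is isolated. A specially constructed method attains $1-8/(n+8)$ on an open set.
- For two homogeneous clusters of $m$ points each, at sufficiently large relative separation, the best worst-case number of added points needed for dissolution is exactly $(\lceil m/2\rceil+1)(m-1)$. If each point may belong to a fixed number $w$ of clusters, it is $(1+o(1))m^{w+1}/2^w$.
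- For disjoint clusters, under a spread condition and for large $m$ and relative separation $L$, this number has order $m\min(m,\log L)$.

**AMS subject classification:** Primary 62F35; secondary 62H30.

**Keywords:** breakdown point, dissolution point, equivariance, isolation robustness, overlapping clusters

## 1 Introduction

Consider the data $X=\{0,\epsilon,1,1+\epsilon\}$ with tiny $\epsilon>0$, and their two obvious clusters. The six points $X\cup\epsilon X$ arise both from $X$ and from its rescaled version $\epsilon X$ by adding two points. If a partition of these six points separates $0$ from $\epsilon$, it destroys a cluster of $X$. If it does not, it cannot preserve both clusters of $\epsilon X$. So a scale equivariant method loses a cluster after two additions, no matter how small $\epsilon$ is.

Hennig (2004, 2008) introduced the dissolution point as a clusterwise analogue of the breakdown point. He showed that for some methods, such as single linkage cut at a fixed level $h$, a sufficiently isolated cluster survives any prescribed number of added points. He also explained why he avoided the term "breakdown": the concept was not tied to equivariance, and it lacked a non-trivial upper bound of the kind studied by Davies and Gather (2005). The present paper supplies such a bound and shows that its order is sharp. It then determines the best guarantees for well separated clusters of unknown scale.

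Several lines of work are related. Kleinberg (2002) and Carlsson and Mémoli (2013) show that scale invariance conflicts with axioms that demand exact preservation of clusters. Kuroda et al. (2026) show that hierarchies escape Kleinberg's conflict. Ackerman et al. (2013) study the effect of added points on standard algorithms. Diakonikolas et al. (2023) recover clusters of unknown and different scales when the number of outliers is comparable to the smallest cluster size. Dmitriev et al. (2024) allow outliers to outnumber small clusters when the aim is a list of candidate means. In the results below, the added points may outnumber the whole data set by an unbounded factor, and the bounds are matched by limits for all methods.

Canonical Ramsey theorems (Deuber et al., 1983; Spencer, 1983; Randall Shaw, 2026) find copies of a pattern on which an arbitrary colouring is simple. They offer a route to the qualitative fact that some finite number of points suffices for dissolution. They do not give the bounds proved here and are not used.

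Section 2 introduces the concepts. Section 3 contains the equivariance bound. Sections 4 and 5 treat very large and finite separation, and Section 6 discusses the limitations. The proofs are in the Appendix.

## 2 Robustness concepts

### 2.1 The dissolution number

A data set is a finite family of points in $\mathbb R^p$, with repeated values counted as different members. A *method* $E$ maps each data set to a collection of subsets, its clusters. For data without repeated values the result must not depend on the order of the points. In particular, the method is not told which points were added.

The method has *overlap at most $w$* if no point ever lies in more than $w$ clusters. Overlap 1 covers partitions, with or without unassigned noise points. The method is *equivariant* if it commutes with all homotheties $y\mapsto ay+b$, $a>0$. It is *Borel* if, for each sample size, the index sets of its clusters are a Borel function of the data.

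Let $C\subseteq X\subseteq Y$. A set $B\subseteq Y$ *recovers $C$ in $X$* if the Jaccard similarity of $C$ and $B\cap X$ exceeds $1/2$, that is,

$$2|B\cap C|>|C|+|B\cap(X\setminus C)|. \tag{2.1}$$

**Definition 2.1** The *dissolution number* $g(E,X,C)$ is the minimum of $|Y|-|X|$ over all $Y\supseteq X$ for which no cluster of $E(Y)$ recovers $C$ in $X$. It is $\infty$ if there is no such $Y$.

For $C\in E(X)$, Hennig's dissolution point is $\Delta=g/(|C|+g)$.

In the methods constructed below, ties are broken by the lexicographic order of the coordinates and then by index. Points that receive no label form one further cluster. With these conventions all the methods are equivariant and Borel.

### 2.2 Homogeneity and optimal guarantees

Write $d(S,S')$ for the minimum distance between two sets, with $d(S,\emptyset)=\infty$. Fix $\lambda\ge2$. A nonempty $S\subseteq Y$ is *isolated in $Y$* if $d(S,Y\setminus S)>\lambda\operatorname{diam}S$.

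**Definition 2.2** A set $C$ of $m\ge2$ distinct points is

- *homogeneous* if no proper subset with at least two points is isolated in $C$;
- *$K$-spread* if $\sum_i(|A_i|-1)\le m/8$ for all disjoint nonempty subsets $A_i\subseteq C$ with $\sum_i\operatorname{diam}A_i\le(\operatorname{diam}C)/K$;
- *regular* if it is collinear and the largest gap between neighbours is less than twice the smallest.

The families of homogeneous and $K$-spread $m$-point sets are denoted by $\mathcal H_m$ and $\mathcal S_{m,K}$.

Regular sets are homogeneous. They are also $K$-spread for $K\ge16$: with smallest gap 1, one has $\operatorname{diam}A_i\ge|A_i|-1$ and $\operatorname{diam}C<2m$.

For $L\ge2$, two sets $C,D$ are *$L$-separated* if $d(C,D)>L\max(\operatorname{diam}C,\operatorname{diam}D)$.

**Definition 2.3** For a family $\mathcal F$ of $m$-point sets,

$$G_w(\mathcal F,L)=\sup_E\ \inf_{C,D}\ g(E,C\cup D,C).$$

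Here $E$ ranges over all methods of overlap at most $w$, equivariant or not, and $C,D\in\mathcal F$ range over all $L$-separated pairs.

Any method can be replaced, on data sets of exactly $2m$ points, by the two-cluster single linkage partition. This gives $E(C\cup D)=\{C,D\}$ and lowers none of the dissolution numbers in the definition. Hence $G_w/(m+G_w)$ is the best dissolution point that can be guaranteed.

## 3 Equivariant methods

### 3.1 An upper bound

**Theorem 3.1** *Let $E$ be an equivariant Borel method of overlap 1. For Lebesgue almost every $X\in(\mathbb R^p)^n$ and every $C\subset X$ with $2\le m=|C|\le n/2$,*

$$g(E,X,C)\le\begin{cases}\frac m2(n-1),& m\text{ even},\\[2pt] (m+2)(n-1),& m\text{ odd}.\end{cases}$$

*In particular, every such cluster has $\Delta\le1-\frac1{2n}$, and $\Delta\le\frac{n-1}{n+1}$ if $m$ is even.*

The idea is to replace points of $C$ by miniature data sets. The method has to split each miniature. Choosing one point from each of them gives a slightly perturbed version of $X$, and the choices can be made so that no cluster retains a majority of $C$.

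The theorem applies with probability one to any sample with a joint density, and the bound does not involve the isolation of $C$. Type (b) isolation robustness (Hennig, 2004, Definition 2.5) asks for recovery after $g$ additions, under conditions on the homogeneity and isolation of the cluster. For the methods and cluster sizes of Theorem 3.1 and $g\ge(m+2)(n-1)$, any such conditions can hold only on a null set of $n$-point data sets.

### 3.2 Sharpness

For an index set $I$, let $X_I$ be the corresponding part of $X$.

**Theorem 3.2** *Let $|I|=m$ with $2\le m\le n/2$. Put $r=2$ if $p=1$ and $r=1$ if $p\ge2$, and let $t=\lceil m/(2r)\rceil$. For almost every $x\in(\mathbb R^p)^n$ there are an equivariant Borel partitioning method $E$ and a neighbourhood $U$ of $x$ such that, for all $X\in U$, $E(X)=\{X_I,X\setminus X_I\}$ and*

$$g(E,X,X_I)\ge tn-\tfrac r2\,t(t+1)\ge\frac{mn}{8}.$$

*In particular, $\Delta\ge n/(n+8)$ on $U$.*

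Thus the best dissolution point that such a method can have on a set of positive measure is $1-\Theta(1/n)$, uniformly in $2\le m\le n/2$. For $p\ge2$ and even $m$, the ratio of the two bounds on $g$ is $1-\frac{m-2}{4(n-1)}$. It is at least $7/8$ and tends to 1 as $m/n\to0$.

The method of Theorem 3.2 is tailored to $x$. The methods in the next two sections work for whole classes of data.

## 4 Very large separation

### 4.1 Definition of methods

Any two isolated subsets of a data set are nested or disjoint (Lemma 7.3). Such hierarchies are classical; see Kuroda et al. (2026) for references. The following methods combine them with a minimum cluster size, a device also used by Campello et al. (2013). From now on, $s=\lceil m/2\rceil$.

**Definition 4.1** Call an isolated subset of $Y$ *large* if it has at least $m$ members, and a *seed* if it is minimal among the large sets. For each large $S$ choose a seed $\sigma(S)\subseteq S$. Let $S_y$ be the smallest large set containing $y$. The *seed method* partitions $Y$ according to the labels $\sigma(S_y)$.

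**Definition 4.2** For $j=1,\dots,w$, label each $y\in Y$ by the smallest isolated set that contains $y$ and has at least $ms^{j-1}$ members. The *$w$-layer method* returns the clusters of all $w$ resulting partitions.

### 4.2 Robustness results

**Theorem 4.3** *Let $m\ge2$ and $g_m=(\lceil m/2\rceil+1)(m-1)$.*

*a) If $\mathcal F$ contains all regular $m$-point sets, then $G_1(\mathcal F,L)\le g_m$ for every $L$.*

*b) If $L\ge(\lambda+1)^{g_m}$, then $G_1(\mathcal H_m,L)=g_m$, and the seed method attains this value.*

**Example 4.4** Take two homogeneous clusters of 25 points each. If they are far enough apart, the seed method withstands any 335 added points. No separation allows any method with disjoint clusters to guarantee this for 336. The optimal dissolution point is $336/361\approx0.93$.

Hennig (2004, Section 2.1) remarks that dissolution becomes harder when points may belong to many clusters. The next result measures this effect.

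**Theorem 4.5** *For fixed $w\ge1$ and $m\to\infty$,*

$$\sup_L G_w(\mathcal H_m,L)=(1+o(1))\,\frac{m^{w+1}}{2^w}.$$

*For $m\ge3$ and $L\ge(\lambda+1)^{ms^w}$, the $w$-layer method guarantees a dissolution number of at least $m(s^w-1)$.*

Each additional permitted membership therefore gains a factor of about $m/2$. Without a bound on the overlap there is no ceiling: by Lemma 7.3, the hierarchy of all isolated sets survives any given number of additions once $L$ is large enough.

## 5 Finite separation

### 5.1 Definition of the method

The first step of the following method is a version of the quorum clustering of Carmi et al. (2005). Processing candidates in order of increasing scale is also central in Diakonikolas et al. (2023).

**Definition 5.1** The *grouping method* with parameters $k\in\mathbb N$ and $K\ge1$ has three steps.

1. Repeatedly remove from $Y$ a $k$-point subset of smallest diameter. This gives $T=\lfloor|Y|/k\rfloor$ *groups* with diameters $d_1\le\dots\le d_T$. Put $W_i=d_1+\dots+d_i$.
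2. Cut the sequence of groups after each $i$ with $d_{i+1}>KW_i$. Call the resulting blocks *epochs*.
3. Within an epoch with last index $e$, link two groups if their distance is at most $KW_e$. The unions of the connected components are the clusters.

### 5.2 Robustness results

**Theorem 5.2** *Put $T_*=\min\left\{\frac m8,\frac{\log L}{2\log(K+1)}\right\}$.*

*a) Let $C\subseteq X$ be a $K$-spread set of $m\ge4k$ points with $d(C,X\setminus C)>L\operatorname{diam}C$. The grouping method recovers $C$ in $X$ from every $Y\supseteq X$ with $|Y|\le kT_*$.*

*b) For $K\ge16$, $m\ge4$ and $L\ge2$,*

$$\lfloor m/4\rfloor\,T_*-2m\ \le\ G_1(\mathcal S_{m,K},L)\ \le\ \min\{g_m,\ 8m(\log_2L+2)\}.$$

For $m\ge256$ and $L\ge(K+1)^{64}$ the lower bound is at least $mT_*/8$. In this range, with constants depending only on $K$,

$$G_1(\mathcal S_{m,K},L)\asymp m\min(m,\log L).$$

If a length $h$ with $\operatorname{diam}C\le h$ and $d(C,X\setminus C)>Lh$ is known, single linkage at level $h$ needs at least $L-1$ added points to dissolve $C$ (Hennig, 2004, Theorem 5.3). Without this knowledge, the dependence on $L$ becomes logarithmic and eventually stops altogether.

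## 6 Discussion

The exclusions in Theorem 3.1 are needed. The method that makes every point a cluster never loses a cluster of size 1. A method that returns a single cluster for all data sets with more than $n$ points never loses a cluster of size $m>n/2$. The method that groups identical values shows that "almost every" cannot be replaced by "every".

The results concern recovery in the sense of (2.1). They do not restrict Hennig's type (a) isolation robustness, which permits a cluster to be split. They also do not restrict full hierarchies or fixed point clusters, whose overlap is not bounded in advance.

The constructed methods show what is attainable; computational efficiency is not claimed, and the separation needed in Section 4 is enormous. The constants in Theorem 5.2, and in Theorem 3.1 for odd $m$, are not claimed to be optimal.

Within these limits, the results explain a pattern in Hennig's theory. Its isolation robust partitioning methods rely on a unit of length, given by a cutting level or a lower bound on the scale. For a partitioning method, arbitrarily high resistance to dissolution on typical data of a given size requires giving up equivariance.

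## 7 Appendix: Proofs

### 7.1 Proofs for Section 3

Consider rooted trees in which every inner node has ordered children. A *selection* at an inner node consists of one leaf at or below each of its children. A *star* is an inner node whose children are all leaves.

Fix $I\subset\{1,\dots,n\}$ with $2\le m=|I|\le n/2$. Suppose that every inner node has $n$ children and that the leaves are coloured. Call a selection *sound* if some colour class recovers its part indexed by $I$, in the sense of (2.1). In particular, this colour occupies more than half of $I$.

**Lemma 7.1** *There is such a tree, with $q=m/2+1$ inner nodes for even $m$ and $q=m+3$ for odd $m$, in which every colouring leaves some selection unsound.*

**Proof:** Suppose that all selections are sound. Since $n\ge2m$, a one-coloured selection violates (2.1). So every star carries at least two colours. Consequently, a selected leaf of colour $\alpha$ in a star can always be exchanged for a leaf of another colour. Fix $J\subset I$ with $|J|=s=\lceil m/2\rceil$. All children not specified below are leaves.

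*Even $m$.* Give the root stars at the positions in $J$. Take a selection at the root, with majority colour $\alpha$ on $I$. Exchange the $\alpha$-coloured leaves at positions in $J$ one at a time. Their number on $I$ falls in unit steps to at most $m/2$, so at some stage it equals $m/2$. Then no colour has a majority, a contradiction.

*Odd $m=2s-1$, where $s\ge2$.* Let $V$ be the tree whose root has stars at the positions in $J$ and at one position $j\notin I$. It has $s+2$ inner nodes.

The leaves of $V$ carry at least three colours. Otherwise every star carries both colours. By exchanges, find a selection with exactly $s$ positions of $I$ coloured $\alpha$, and choose colour $\alpha$ at position $j$ as well. Then $\alpha$ violates (2.1), because $2s=m+1$, and the other colour has no majority.

Now give the root a copy of $V$ at one position $i_0\in J$, and stars at the positions in $J\setminus\{i_0\}$. This tree has $2s+2=m+3$ inner nodes. Start from a selection at the root with majority colour $\alpha$. By exchanges, arrange that exactly $s-1$ positions of $I\setminus\{i_0\}$ have colour $\alpha$. Let $\alpha'\neq\alpha$ be the colour of one of the other $s-1$ positions. At $i_0$, select a leaf whose colour is neither $\alpha$ nor $\alpha'$. No colour now occurs more than $s-1$ times on $I$, a contradiction. □

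**Proof of Theorem 3.1:** Fix $I$. The tree of Lemma 7.1 has $n+g_0$ leaves, where $g_0=(q-1)(n-1)$ is the asserted bound. Let $A$ be the set of $X\in(\mathbb R^p)^n$ with distinct points and $g(E,X,X_I)>g_0$. It is invariant under homotheties. Its complement is a finite union of projections of Borel sets, so $A$ is Lebesgue measurable. It suffices to show that $A$ is null.

Suppose not. Let $x$ be a density point of $A$ and $Q_\delta=x+[-\delta,\delta]^{np}$. For each inner node $v$, draw $z^v=(z^v_1,\dots,z^v_n)$ uniformly from $Q_\delta$, independently. For a leaf $\ell$, put $P_\ell(\ell)=0$ and, recursively,

$$P_v(\ell)=z^v_i+\epsilon P_u(\ell)\quad\text{if $\ell$ is at or below the $i$-th child $u$ of $v$.}$$

Choose $\epsilon>0$ so small that all coordinates of all $\epsilon P_u(\ell)$ are surely at most $\delta$ in absolute value. Place each leaf $\ell$ at $P_{\rm root}(\ell)$.

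A selection at $v$ is then a homothetic image of $z^v+e$, where $\|e\|_\infty\le\delta$ and $e$ is independent of $z^v$. Conditionally on $e$, the vector $z^v+e$ is uniform on a translate of $Q_\delta$ contained in $Q_{2\delta}$. So the selection lies outside $A$ with probability at most

$$\frac{\operatorname{Leb}(Q_{2\delta}\setminus A)}{\operatorname{Leb}(Q_\delta)}\longrightarrow0\qquad(\delta\to0).$$

The number of selections is finite and does not depend on $\delta$. Hence there is a placement $Y$ in which every selection belongs to $A$. Any two leaves occur in a common selection, so the points of $Y$ are distinct.

Colour $Y$ by the clusters of $E(Y)$, using one extra colour for unassigned points. The set $Y$ arises from each selection by adding $g_0$ points. By the definition of $A$, every selection is sound. This contradicts Lemma 7.1.

The bounds on $\Delta$ follow from $g/m\le(n-1)/2$ for even $m$ and $g/m\le5(n-1)/3$ for odd $m$. □

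**Proof of Theorem 3.2:** For almost every $x$, the points $x_i$ are distinct and the following holds:

(G) The identity is the only homothety that maps $r+1$ of the points of $x$ to points of $x$.

Indeed, for $p=1$, different ordered triples $(i,j,k)$ almost surely have different ratios $(x_k-x_i)/(x_j-x_i)$. For $p\ge2$, different ordered pairs almost surely have different directions.

Let $a(h)$ denote the ratio of a homothety $h$. Let $\rho$ be a left-invariant metric inducing the usual topology on the group of homotheties, for instance the hyperbolic metric on the half-space of parameters $(b,a)$.

For each $\eta>0$ there is $0<\theta(\eta)<\min_{i\ne j}\|x_i-x_j\|$ such that, for distinct $i_0,\dots,i_r$ and arbitrary $j_0,\dots,j_r$,

$$a(h)\le1\ \text{ and }\ \max_l\|h(x_{j_l})-x_{i_l}\|\le\theta(\eta)\quad\Longrightarrow\quad\rho(h,\mathrm{id})\le\eta. \tag{7.1}$$

Otherwise a subsequence of counterexamples, with fixed indices, converges to a map $y\mapsto ay+b$ sending each $x_{j_l}$ to $x_{i_l}$. The images are distinct, so $a>0$, and the limit is the identity by (G). This is a contradiction.

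Put $N_0=n+mn$ and $M=N_0^{2n}$. Choose $\eta_0=1$ and positive $\eta_1,\dots,\eta_{M+1}$ such that $\eta_{k+1}\le\eta_k/2$ and

$$\rho(h,\mathrm{id})\le\eta_{k+1}\quad\Longrightarrow\quad\max_i\|h(x_i)-x_i\|\le\theta(\eta_k)/3. \tag{7.2}$$

Let $\delta=\min_{k\le M}\theta(\eta_k)/3$.

For an $n$-tuple $\psi$ with $\psi_1\ne\psi_2$, let $h_\psi$ be the homothety that maps $x_1$ to $\psi_1$ and has ratio $\|\psi_1-\psi_2\|/\|x_1-x_2\|$. Call $\psi$ a *copy* if $\max_i\|h_\psi^{-1}(\psi_i)-x_i\|<\delta$, and call $a(h_\psi)$ its *size*. The copies form an open neighbourhood $U$ of $x$, and each has distinct entries.

*The method.* If $|Y|>N_0$, return one cluster. Otherwise there are at most $M$ pairs of copies in $Y$. Let $k\le M$ be the first index for which no distance $\rho(h_\psi,h_\phi)$ between copies in $Y$ lies in $(\eta_{k+1},\eta_k]$. Write $\psi\sim\phi$ if this distance is at most $\eta_{k+1}$. This is an equivalence relation, because $2\eta_{k+1}\le\eta_k$.

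For each $y$ contained in a copy, choose such a copy $\psi^y$ of smallest size. Label $y$ by the class of $\psi^y$ and by whether its position in $\psi^y$ belongs to $I$. The labels define the partition.

Two facts are needed.

(A) Let $\psi^0,\dots,\psi^r$ be mutually equivalent copies, none larger than the copy $\phi$. If $\psi^l_{j_l}=\phi_{i_l}$ for distinct $i_0,\dots,i_r$, then $\psi^0\sim\phi$.

(B) If $\psi\sim\phi$, $\psi$ is not larger than $\phi$, and $\psi_j=\phi_i$, then $i=j$.

To prove them, apply $h_\phi^{-1}$, so that $h_\phi=\mathrm{id}$. In (A), write $h_l=h_{\psi^l}$. By (7.2) and left invariance,

$$\|h_0(x_{j_l})-x_{i_l}\|\le\|h_0(x_{j_l})-h_l(x_{j_l})\|+2\delta\le\theta(\eta_k).$$

By (7.1), $\rho(h_0,\mathrm{id})\le\eta_k$, and the choice of $k$ gives $\psi^0\sim\phi$. In (B), similarly, $\|x_j-x_i\|\le\|x_j-h_\psi(x_j)\|+2\delta\le\theta(\eta_k)$, which forces $i=j$.

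Fact (A), with all $\psi^l$ equal, shows that inequivalent copies share at most $r$ points. So for $Y=X\in U$ all copies are equivalent, and (B) gives $E(X)=\{X_I,X\setminus X_I\}$.

Now let $Y\supseteq X$ with $|Y|\le N_0$. Let $B$ be the set of points labelled with the class of $X$ and a position in $I$. By (B), $B\cap X$ consists exactly of those $y\in X_I$ with $\psi^y\sim X$. If $X_I$ is not recovered, at least $m/2$ of its points have $\psi^y\not\sim X$. By (A), each class accounts for at most $r$ of them.

Thus $Y$ contains $t$ copies that are inequivalent to $X$ and to each other. The $i$-th has at least $n-ri$ points outside $X$ and the preceding copies. Hence

$$|Y|-n\ge tn-\tfrac r2t(t+1).$$

This also holds if $|Y|>N_0$, since $t\le m$. Finally, $t\ge m/4$ and $r(t+1)/2\le m\le n/2$, so the bound is at least $mn/8$. □

### 7.2 Two lemmas for Sections 4 and 5

**Lemma 7.2** *Let $\mathcal F$ contain all regular $m$-point sets, and let $Y_0$ be a set of at least $m$ distinct collinear points. If $G_w(\mathcal F,L)>|Y_0|-m$, there is a collection of clusters with overlap at most $w$ such that:*

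*(i) every regular $m$-point subset of $Y_0$ has more than half of its points in some cluster;*

*(ii) for all $L$-separated regular $m$-point subsets $S,S'$ of $Y_0$, some cluster $B$ satisfies $|S'\setminus B|>2|S\setminus B|$.*

*The cluster in (ii) contains more than half of $S$. If $w=1$, the cluster $\beta(S)$ in (i) is unique, and $\beta(S)\ne\beta(S')$ for $L$-separated $S,S'$.*

**Proof:** Let $Z$ be a regular $m$-point set that is $L$-separated from $Y_0$. Apply to $Y=Y_0\cup Z$ a method whose guaranteed dissolution number exceeds $|Y_0|-m=|Y|-2m$. It recovers $S$ in $S\cup Z$, which gives (i). It also recovers $S$ in $S\cup S'$, and in this case (2.1) is the inequality in (ii). If $w=1$ and $\beta(S)=\beta(S')$, the same cluster would satisfy (ii) with $S,S'$ in both orders, which is impossible. □

A *clump* at a point consists of $m$ equally spaced points of the line in a tiny neighbourhood of it. Regularity and separation are defined by strict inequalities. So, when finitely many points are replaced by small enough clumps, these properties persist whichever member of each clump is used. The clumps are also pairwise $L$-separated.

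For $w=1$, choose in each clump $F$ a *representative* in $F\cap\beta(F)$. By Lemma 7.2, the representatives lie in pairwise different clusters.

**Lemma 7.3** *Isolated subsets of $Y$ are nested or disjoint. Suppose that $Y$ arises from $X$ by adding at most $g$ points, and that $C\subseteq X$ is homogeneous with $d(C,X\setminus C)>(\lambda+1)^{g+1}\operatorname{diam}C$. Then the smallest isolated set $\hat C\supseteq C$ satisfies $\hat C\cap X=C$. Every isolated proper subset of $\hat C$ contains at most one point of $X$.*

**Proof:** If $S,S'$ are isolated, $x\in S\cap S'$, $y\in S\setminus S'$ and $y'\in S'\setminus S$, then $\|x-y'\|>\|x-y\|>\|x-y'\|$. This proves the first statement.

Start with $S=C$. As long as $S$ is not isolated, add to it a point at distance at most $\lambda\operatorname{diam}S$. After $i$ steps its diameter is at most $(\lambda+1)^i\operatorname{diam}C$. So no point of $X\setminus C$ can enter during the first $g+1$ steps. Only $g$ other points are available, so the process stops at an isolated set that meets $X$ in $C$. Hence $\hat C\cap X=C$.

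An isolated proper subset of $\hat C$ does not contain $C$. Its intersection with $C$, if nonempty, is isolated in $C$. By homogeneity it has at most one point. □

### 7.3 Proofs for Sections 4 and 5

**Proof of Theorem 4.3:** a) Form $Y_0$ from $m$ equally spaced points by replacing $s+1\le m$ of them by clumps. Then $|Y_0|-m=g_m$. Suppose that $G_1>g_m$, and apply Lemma 7.2. The $s+1$ representatives and the $m-s-1$ unreplaced points form a regular set. Any cluster contains at most $m-s\le m/2$ of them, contradicting (i).

b) Let $C,D\in\mathcal H_m$ be $L$-separated, and add fewer than $g_m$ points to $X=C\cup D$. Lemma 7.3 gives disjoint large sets $\hat C$ and $\hat D$. Points of $D$ have labels contained in $\hat D$, so the cluster with label $\sigma(\hat C)$ contains none of them.

If this cluster does not recover $C$, at least $s$ points $x\in C$ have $\sigma(S_x)\ne\sigma(\hat C)$. For each of them, $S_x$ is a proper subset of $\hat C$ whose only point from $X$ is $x$. These sets $S_x$ are therefore disjoint. Their seeds, together with $\sigma(\hat C)$, give $s+1$ different, hence disjoint, seeds inside $\hat C$. Each contains at least $m-1$ added points. This requires $g_m$ added points, a contradiction. □

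**Proof of Theorem 4.5:** *Lower bound.* Add fewer than $m(s^w-1)$ points. Lemma 7.3 applies, and $m\le|\hat C|<ms^w$. Choose $j\le w$ with $ms^{j-1}\le|\hat C|<ms^j$.

In layer $j$, the points of $C$ whose label is not $\hat C$ have pairwise disjoint labels inside $\hat C$, each with at least $ms^{j-1}$ members. So there are at most $s-1<m/2$ such points. The cluster with label $\hat C$ is contained in $\hat C$, and it recovers $C$.

*Upper bound.* Fix $0<\epsilon<1/2$ and put $b=\lceil(1/2+\epsilon)m\rceil$. Build a tree whose root has height $w+1$. A node of height 1 has $m$ children, called *proper leaves* and given height 0. A node of height $j\ge2$ has $b$ children of height $j-1$ and $m-b$ *filler leaves*.

Place the leaf reached from the root by the child numbers $i_0,i_1,\dots$ at $\sum_ki_k\zeta^k$ on a line. For small $\zeta>0$, every selection is regular, and selections at two different siblings are $L$-separated. The set $Y_0$ of leaves has $mb^w(1+O(1/m))$ points. It suffices to contradict Lemma 7.2 for all $m\ge m_0(w,\epsilon)$, since $\epsilon$ is arbitrary and $m_0$ will not depend on $L$.

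Put $\theta=\epsilon^2/(16w)$ and $\eta=\theta^{w+1}$. Let $\mu_v$ be the uniform distribution on the proper leaves at or below $v$. A cluster $B$ is *heavy* at an inner node $v$ if $\mu_v(B)\ge\eta$. At most $w/\eta$ clusters are heavy at any node. A cluster is *owned* by $v$ if it is heavy at $v$ but at no proper ancestor of $v$. No cluster is owned by two nodes on the same path from the root.

Let $R_0$ be the set of proper leaves. Let $R_j$ consist of the leaves in $R_{j-1}$ that lie in a cluster owned by their ancestor of height $j$. Call a node $v$ of height $j$ *good* if $\mu_v(R_j)\ge\theta^j$. Proper leaves are good; filler leaves are not counted as good. It will be shown that the root is good. Then a leaf in $R_{w+1}$ lies in $w+1$ different clusters, which is the required contradiction.

*Step 1.* Suppose that $v$ has height $j\ge1$ and at least $(1+\epsilon)m/2$ good children. Then there is a selection $S_v$ at $v$ such that every cluster $B$ containing more than half of $S_v$ satisfies

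$$\mu_v(B\cap R_{j-1})\ge\theta^j. \tag{7.3}$$

To see this, choose for each good child $u$, independently, a leaf from $\mu_u$ conditioned on $R_{j-1}$. Complete the selection arbitrarily. Let $N_B$ be the number of randomly chosen leaves in $B$, and let $e_B$ be its expectation. Then $\sum_Be_B\le wm$, and by independence

$$\mathbb E\sum_{B:\,e_B<\theta m}N_B(N_B-1)\le\sum_{B:\,e_B<\theta m}e_B^2\le\theta wm^2=\frac{\epsilon^2m^2}{16}.$$

Fix an outcome for which the sum obeys this bound. A cluster containing more than half of the selection has $N_B>\epsilon m/2$. For $m\ge4/\epsilon$ this gives $N_B(N_B-1)>\epsilon^2m^2/8$, so $e_B\ge\theta m$. On the other hand,

$$e_B\le\theta^{1-j}\sum_{u\text{ good}}\mu_u(B\cap R_{j-1})\le m\,\theta^{1-j}\mu_v(B\cap R_{j-1}).$$

This proves (7.3). Such a cluster $B$ is heavy at $v$. Unless it is also heavy at a proper ancestor, it is owned by $v$, and then $v$ is good by (7.3).

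*Step 2.* Every inner node has at least $(1+\epsilon)m/2$ good children. This is clear at height 1. Assume it at height $j$, and consider the $b$ children of height $j$ of a node of height $j+1$. Each has a selection $S_v$ from Step 1.

Let $\mathcal P$ be the collection of clusters that are heavy at some proper ancestor of these children. Then $|\mathcal P|\le w^2/\eta$. Give a child $v$ the *type*

$$\big(\lfloor\log_2|S_v\setminus B|\rfloor\big)_{B\in\mathcal P},\qquad\text{with }\log_20=-\infty.$$

There are at most $\tau=(2+\log_2m)^{w^2/\eta}$ types.

Suppose that two children $v,v'$ are not good. By Lemma 7.2(ii), some cluster $B$ satisfies $|S_{v'}\setminus B|>2|S_v\setminus B|$, and it contains more than half of $S_v$. Since $v$ is not good, Step 1 gives $B\in\mathcal P$. So $v$ and $v'$ have different types. Hence at least $b-\tau$ children are good, and $b-\tau\ge(1+\epsilon)m/2$ for large $m$. This completes the induction.

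Finally, Step 1 applies at the root. By Lemma 7.2(i), some cluster contains more than half of its selection. The root has no proper ancestor, so it is good. □

**Proof of Theorem 5.2:** a) Normalize $\operatorname{diam}C=1$, and note that $T\le T_*\le m/8$. The spread condition gives:

$$\text{if }W_i\le1/K,\text{ the first $i$ groups contain at most }m/8+T\le m/4\text{ points of }C. \tag{7.4}$$

Let $j$ be the number of groups of diameter at most 1. Fewer than $k\le m/4$ points of $C$ lie outside these groups, since otherwise step 1 would produce another one. So they contain more than $3m/4$ points of $C$. Hence $j\ge1$, and $W_j>1/K$ by (7.4).

Let $f,\dots,e$ be the epoch containing $j$. If $f>1$, then $KW_{f-1}<d_f\le1$. By (7.4), the earlier epochs contain at most $m/4$ points of $C$. So this epoch contains more than $m/2$ of them. Any two of its groups that meet $C$ are at distance at most $1<KW_e$. These points of $C$ therefore lie in one cluster $B$.

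Furthermore, $W_j\le j\le(K+1)^{j-1}$, and $W_{i+1}\le(K+1)W_i$ for $j\le i<e$. Thus $W_e\le(K+1)^{T-1}$, and

$$\operatorname{diam}B\le W_e+(T-1)KW_e\le(K+1)^{2T-2}\le L.$$

So $B$ contains no point of $X\setminus C$, and it recovers $C$.

b) The lower bound follows from a) with $k=\lfloor m/4\rfloor$ and $|X|=2m$. The upper bound $g_m$ is Theorem 4.3a).

For the other upper bound, put $\ell=\lceil\log_2L\rceil+1\ge2$. Take points $y_0<\dots<y_{2\ell m-1}$ on a line with gaps

$$y_i-y_{i-1}=2^{\min(i,\,2\ell m-i)/m}.$$

Every *window* of $m$ consecutive points is regular. The first and last windows have diameter less than $2m$. Between them lie the $2m+1$ gaps with $(\ell-1)m\le i\le(\ell+1)m$, each of length at least $2^{\ell-1}\ge L$. So these two windows are $L$-separated.

Form $Y_0$ by replacing each $y_i$ with $i\equiv0,1,2\pmod m$ by a clump. There are $6\ell$ clumps, so

$$|Y_0|-m\le8\ell m\le8m(\log_2L+2).$$

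Suppose that $G_1>|Y_0|-m$. Apply Lemma 7.2, and use the representatives in place of the replaced points. Every window now contains points of three different clusters.

Two consecutive windows have $m+1$ points altogether. If their majority clusters were different, each would contain at least $(m+1)/2$ of these points. The two clusters would then cover both windows, which is impossible. So all windows have the same majority cluster. For the first and last windows this contradicts Lemma 7.2. □
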